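# Learning to Personalize Without Randomizing Coefficients When Agents Have Separable Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Munro (2021) learns a treatment rule for strategic agents by randomizing all $k$ of its coefficients. We show that this can be needlessly costly. Suppose agents maximize a utility that is linear in the treatment, or in the treatment probabilities, minus an unknown and possibly nonconvex manipulation cost. In prediction, pricing and the assignment of finitely many treatments, an announced distortion of the rule's *output* then gives an unbiased estimate of the entire gradient of a smoothed objective. If the objective is smooth and strongly concave and a Euclidean moment bound holds, regret over $N$ agents is $O(\sqrt N)$, with no dependence on $k$. Under the same assumptions, every experiment that varies only coefficients has worst-case regret $\Omega(k\sqrt N)$ when $N\gtrsim k^4\log^2N$. This holds in linear prediction with quadratic costs, even if the experiment uses all the reported covariates. The gradient remains identified for smooth separable utilities that are nonlinear in the treatment. Without separability, identification can fail.

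**Keywords:** Design of Experiments, Strategic Classification, Lower Bounds

**JEL Codes:** D82, C90, C61

## 1 Introduction

A lender, seller or platform that personalizes its decisions usually compresses many covariates into a score. People respond by changing their covariates, so the effect of each coefficient on the planner's objective includes a behavioral response. Munro (2021) proposes to measure these effects by announcing to each agent a randomly perturbed coefficient vector and regressing payoffs on the perturbations. He stresses that the planner must randomize the way treatments depend on covariates, and that randomizing treatments alone will not do.

This is right for treatment noise that leaves incentives unchanged. But between such noise and a perturbation of every coefficient lies a simpler experiment. The planner keeps the score fixed and announces a small random change in how the score is converted into a treatment. A seller offers a random percentage discount. A platform stretches or bends its prediction slightly. Any two reports with the same score are still treated alike. We call this a *treatment experiment*, and we call a design that varies only the coefficients a *coefficient experiment*.

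The first contribution of the paper is to show that a treatment experiment can recover all $k$ coordinates of the policy gradient. For agents whose utility is linear in the treatment and separable from the cost of manipulation, one random scalar suffices for pricing and two suffice for prediction. With $m+1$ discrete treatments that agents value in unknown and heterogeneous ways, $m^2$ scalars suffice. The estimator is exactly unbiased for the gradient of a smoothed objective, even when best responses jump (Theorem 1). Under smoothness, strong concavity and a moment bound, gradient ascent has regret $O(\sqrt N)$ uniformly in $k$ (Theorem 2).

The second contribution is a lower bound showing that no refinement of the coefficient experiment can match this. We construct linear prediction problems that satisfy the same assumptions with absolute constants. For $N\gtrsim k^4\log^2N$, every adaptive coefficient experiment has regret $\Omega(k\sqrt N)$ on one of them (Theorem 3). Rescaling a linear rule is itself a change of coefficients. The whole factor of $k$ is therefore gained from one additional scalar, which bends the prediction.

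Finally, we ask how far the idea extends. With smooth separable utility, four scalars identify the gradient even when utility and outcomes are unknown nonlinear functions of a continuous treatment (Theorem 4). Without separability, two populations can agree under every treatment experiment at a given rule and yet have opposite gradients there (Theorem 5).

**Literature Review** Munro's design builds on Wager and Xu (2021). Its guarantee takes the batch size to infinity, which hides the cost of dimension. Dong et al. (2018) give a related derivative-free method whose regret grows polynomially in $k$. Shamir (2013) proves a $k\sqrt N$ lower bound for smooth, strongly concave problems when only noisy payoffs are observed. That bound does not apply to a planner who also sees the covariates, and Miller et al. (2021), Izzo et al. (2021) and Jagadeesan et al. (2022) exploit this richer feedback. Theorem 3 allows it, and so applies to those methods as well. Its information argument is a version of Shamir's. The new part is a population of optimizing agents whose reports hide the gradient.

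Other work estimates a model of manipulation. Björkegren et al. (2020) use quadratic costs. Bracale et al. (2025) use a known benefit function and a Bregman cost. We estimate neither costs nor benefits. To our knowledge, no earlier design attains dimension-free $\sqrt N$ regret with unknown, heterogeneous, nonparametric costs.

The mechanism behind our estimator, symmetry of the cross-derivatives of a value function, is old. For pricing it underlies the Ramsey rule (Ramsey, 1927; Diamond and Mirrlees, 1971). It also underlies direct loss minimization (McAllester et al., 2010), equilibrium propagation (Scellier and Bengio, 2017) and first-order bilevel methods (Kwon et al., 2023). Those methods add the outer loss to the inner objective and compare two solutions of the same inner problem. Our planner sees each agent once, learns the outcome only afterwards, and does not know how the agent values the treatments. Smoothing a maximizer by noise and integrating by parts is standard; see Berthet et al. (2020).

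## 2 Model and Experiment Design

Agents have unobserved i.i.d. types $\theta$ and choose an observed action $x\in\mathbb R^d$. The planner has a known score $f(x;\beta)\in\mathbb R^m$, with coefficients $\beta$ in a compact convex set $B\subset\mathbb R^k$. The treatment is
$$W=Af(x;\beta)\in\mathbb R^\ell ,$$
where the $\ell\times m$ matrix $A$ equals a fixed $A^\circ$ in ordinary operation. After $(\beta,A)$ is announced, the agent chooses
$$X=X(\beta,A,\theta)\in\arg\max_x\ \{u(\theta)^\top Af(x;\beta)-c(x,\theta)\}.\tag{1}$$
Both $u$ and $c$ are unknown. Infeasible actions have infinite cost.

When $A=A^\circ$, the planner's payoff is $\rho(\theta)^\top f(X;\beta)$, up to a term that no policy affects. After treating an agent, the planner can compute a vector $\hat\rho$ with $\mathbb E[\hat\rho\mid\theta,\beta,A]=\rho(\theta)$. Define
$$F(\beta,A)=\mathbb E\big[\rho(\theta)^\top f(X(\beta,A,\theta);\beta)\big],\qquad \Pi(\beta)=F(\beta,A^\circ).$$
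The goal is $\beta^*=\arg\max_B\Pi$. Let $P(\beta,A)$ be the expected payoff actually earned under $(\beta,A)$, so that $P(\beta,A^\circ)=\Pi(\beta)$. If agent $i$ faces $(\beta_i,A_i)$, regret is
$$\mathrm{Reg}_N=\sum_{i=1}^N\mathbb E\big[\Pi(\beta^*)-P(\beta_i,A_i)\big].$$
This includes the cost of experimenting.

The first two examples are those of Munro (2021).

**Example 1. Strategic Classification.** The planner predicts $Y=y(\theta)$ by $w=w(x;\beta)$ under squared loss, and agents value the prediction linearly. Take $f=(w,w^2/2)$, $A^\circ=(1,0)$ and $\hat\rho=\rho=(2Y,-2)$. Then $\rho^\top f=Y^2-(Y-w)^2$. The experiment announces the prediction $W=a_1w+a_2w^2/2$.

**Example 2. Price Discrimination.** The action consists of a report $x$ and a quantity $y$. The score is the bill $f=y\,w(x;\beta)$, where $w$ is the unit price. Take $u=-1$, $A^\circ=1$ and $\hat\rho=\rho=1$. The function $c$ is the cost of manipulation minus the value of the purchase, so demand has no parametric form. The experiment multiplies the price by a scalar $a$.

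**Example 3. Several Treatments.** There are treatments $0,\dots,m$ with potential outcomes $Y(0),\dots,Y(m)$. The score lists the probabilities of treatments $1,\dots,m$, and $A^\circ$ is the identity. Here $u_j$ is the agent's utility gain from treatment $j$ over treatment $0$, and $\rho_j=Y(j)-Y(0)$. The planner draws a treatment $D$ with probabilities $W=Af$ and $W_0=1-\sum_{j\ge1}W_j$, and sets
$$\hat\rho_j=Y\big(\mathbf 1\{D=j\}/W_j-\mathbf 1\{D=0\}/W_0\big).$$
If all baseline probabilities are at least $\underline p>0$, the experimental ones are at least $\underline p/2$ whenever the entries of $A-A^\circ$ are at most $\underline p/(2m)$ in absolute value.

### 2.1 Optimizing with a Treatment Experiment

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Fix an open convex set $B^+\supset B$ and $h_0\in(0,1]$. Both assumptions below concern $\beta\in B^+$ and $\|A-A^\circ\|_\infty\le h_0$. Let $J(x;\beta)$ be the $m\times k$ Jacobian of $f$ in $\beta$.

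**Assumption 1.**

1. The functions $f$ and $J$ are jointly continuous.
2. Best responses exist and lie in a compact set $\mathcal X(\theta)$, on which $c(\cdot,\theta)$ is finite and lower semicontinuous. For each $(\beta,A)$, the best response is almost surely unique.
3. On $\mathcal X(\theta)\times B^+$ we have $|f|,\|J\|\le\bar f(\theta)<\infty$, where $\mathbb E[\bar f(\theta)^2|\hat\rho|^2]\le M^2$ under every $(\beta,A)$.

Discrete actions, fixed costs and corner solutions are all allowed. Smoothness enters only through population averages.

**Assumption 2.**

1. $F$ is continuously differentiable in $\beta$. On $B$, $\Pi$ is $\sigma$-strongly concave and $|\nabla\Pi|\le M$.
2. For $\|D\|_\infty\le h_0$,
$$|\nabla_\beta F(\beta,A^\circ+D)-\nabla\Pi(\beta)|\le L\|D\|_\infty,$$
$$\tfrac12\big[P(\beta,A^\circ+D)+P(\beta,A^\circ-D)\big]\ge\Pi(\beta)-L\|D\|_\infty^2 .$$

The second part holds whenever $F$ and $P$ have bounded second derivatives.

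**Algorithm 1: Online Treatment Experiment**

*Input:* initial value $\beta^1\in B$, batch size $n$, number of periods $T$.

For $t=1,\dots,T$, set $h=h_t=h_0(nt)^{-1/4}$ and do the following.

1. For each of $n$ new agents, draw an $\ell\times m$ matrix $\Delta$ with independent entries of density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Put $\Xi_{rj}=4\Delta_{rj}/(1-\Delta_{rj}^2)$.
2. Announce the common coefficients $\beta^t$ and the agent's matrix $A=A^\circ+h\Delta$.
3. Observe $X$ and $\hat\rho$, and compute
$$\Gamma=J(X;\beta^t)^\top\big(h^{-1}A^\top\Xi\hat\rho-(\ell-1)\hat\rho\big).\tag{2}$$
4. Let $\hat\Gamma^t$ be the batch average of $\Gamma$. Let $\beta^{t+1}$ be the projection of $\beta^t+\frac{4}{\sigma(t+1)}\hat\Gamma^t$ onto $B$.

In the prediction and pricing examples, (2) becomes, respectively,
$$\Gamma=\frac{2(Y\Xi_1-\Xi_2)}{h}\,(a_1+a_2w)\,\nabla_\beta w(X;\beta),\qquad \Gamma=\frac{a\,\Xi}{h}\,Y\,\nabla_\beta w(X;\beta).$$

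## 3 Theoretical Results

Let $\Pi_h(\beta)=\mathbb E\,F(\beta,A^\circ+h\Delta)$. The first result holds at every perturbation size and needs no concavity.

**Theorem 1.** *Under Assumption 1, for $0<h\le h_0$ the function $\Pi_h$ is differentiable on $B^+$. At every $\beta\in B^+$, the estimator (2) satisfies*
$$\mathbb E\,\Gamma=\nabla\Pi_h(\beta),\qquad \mathbb E|\Gamma|^2\le K^2/h^2,$$
*where $K=M(\bar a\sqrt{10\ell m}+\ell)$ and $\bar a=\|A^\circ\|+\sqrt{\ell m}$.*

All proofs are in Appendix A. To see the idea, let $V(\beta,A)$ be an agent's maximized utility. By the envelope theorem, $\partial V/\partial A=uf(X)^\top$ and $\nabla_\beta V=J(X)^\top A^\top u$. The planner wants to know how the first quantity responds to $\beta$. By symmetry, this equals the response of the second quantity to $A$, which the experiment varies. Both contain the unknown vector $u$, and the combination in (2) is chosen so that it cancels.

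**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $N=nT$ agents satisfies*
$$\mathrm{Reg}_N\le C\big(\sqrt N+n(1+\log T)\big),\qquad \mathbb E|\beta^{T+1}-\beta^*|^2\le C\big(N^{-1/2}+T^{-1}\big).$$
*The constant $C$ depends only on $\sigma,L,M,h_0,\ell,m$ and $\|A^\circ\|$. In particular, $n=1$ gives regret $O(\sqrt N)$ uniformly in $k$ and $d$.*

Letting $n\to\infty$ recovers the $1/T$ rate of Munro's Corollary 1, although all agents in a batch face the same coefficients. The order $\sqrt N$ is known to be unavoidable already in posted pricing with linear demand (Broder and Rusmevichientong, 2012), which is Example 2 with unit demand and no covariates.

The constant $M$ bounds a Euclidean norm, so it grows if one adds unnormalized covariates. The comparison in the next subsection holds $M$ and all other constants fixed.

### 3.1 Comparison with Coefficient Experiments

A coefficient experiment keeps $A=A^\circ$ and announces any $\beta_i\in\mathbb R^k$ to agent $i$. The choice may be random and may depend on all earlier reports, treatments and outcomes. It need not be local or lie in $B$. This class includes Munro's algorithm with any tuning, repeated risk minimization, and any method that fits a model of behavior and deploys rules from the policy class.

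**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for all $k\ge3$ and $N\ge2$ with $N\ge C_0k^4\log^2N$. There is a finite family of populations in Example 1, with linear rules $w(x;\beta)=\beta_0+\sum_{j=1}^{k-1}\beta_jx_j$ and a common set $B$, such that:*

1. *Each agent either cannot manipulate or has a strictly convex quadratic cost.*
2. *Assumptions 1 and 2 hold with absolute constants. Hence Algorithm 1 with $n=1$ has regret at most $C\sqrt N$ on every population, with $C$ absolute.*
3. *Every coefficient experiment has regret at least $k\sqrt N/400$ on some population in the family.*

Taking $k$ as large as the theorem permits separates the exponents.

**Corollary 1.** *Over problems of all dimensions that satisfy Assumptions 1 and 2 with these constants, the worst-case regret of coefficient experiments is $\Omega(N^{3/4}/\sqrt{\log N})$. That of Algorithm 1 with $n=1$ is $O(\sqrt N)$.*

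The populations are indexed by a hidden vector $e$, which determines the gradient at a reference rule. Raising the stakes moves agents with high scores in the direction $e$ and agents with low scores in the opposite direction. A second movement offsets this in the distribution of reports, as when a round cloud of points rotates. Apart from an event of negligible probability, the data under any linear rule depend on $e$ through a single inner product. Bending the rule raises the stakes for high scorers and lowers them for low scorers. Both groups then move in the direction $e$, which appears in the mean report.

### 3.2 The Role of Separability

Now let the treatment be a real number, and let agents maximize $\mathbb E\,u(W,\theta)-c(x,\theta)$ with $u$ unknown and nonlinear. As in Munro's general model, the outcome is $Y=y(W,\theta)$ with $y$ unknown, and the planner receives $\pi(W,Y)$. Write $R(s,\theta)=\pi(s,y(s,\theta))$, so that $\Pi(\beta)=\mathbb E\,R(w(X;\beta),\theta)$. Primes denote derivatives in the treatment.

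Fix $\beta$ and consider a treatment experiment with four parameters $(t_0,t_1,t_2,q)$. With probability $1-q$, an agent with score $s=w(x;\beta)$ receives
$$W=s+t_0+t_1s+t_2s^2/2 .$$
With probability $q$, the treatment is drawn uniformly from a fixed compact interval whose interior contains all scores.

**Assumption 3.** Reports lie in a fixed compact set. The functions $w$, $u(\cdot,\theta)$ and $c(\cdot,\theta)$ are $C^2$, and $u'>0$. The function $R(\cdot,\theta)$ has $C^3$ norm on the interval bounded uniformly in $\theta$. In a common neighborhood of $(\beta,t,q)=(\beta,0,0)$, best responses are interior, have a negative definite utility Hessian, and are $C^1$ in $(\beta,t,q)$ with uniformly bounded derivatives.

Let $\psi(x)=\nabla_\beta w(x;\beta)$. For a function $\mu(s,\theta)$, let $D_0[\mu],D_1[\mu],D_2[\mu],D_q[\mu]$ be the derivatives at zero of $\mathbb E[\mu(w(X;\beta),\theta)\psi(X)]$ in the four parameters.

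**Theorem 4.** *Under Assumption 3,*
$$\nabla\Pi(\beta)=\mathbb E[R'\psi]-2D_q[R']+D_0\big[sR'+\tfrac12s^2R''\big]-D_1[R'+sR'']+D_2[R''].\tag{3}$$
*Every term on the right is identified from the four-parameter experiment at the single coefficient vector $\beta$.*

This is an identification result, and we claim no regret rate for it. The last theorem shows that some restriction on preferences is needed. It uses discrete actions, which Theorem 1 allows, and lets the marginal utility of treatment depend on the report.

**Theorem 5.** *There are a one-parameter rule $w(x;\beta)\in[0,1]$ on four reports, and two populations with utilities $\lambda(x,\theta)W-c(x,\theta)$, $\lambda\in\{1,2\}$, with the following properties. The two objectives are strongly concave and are maximized at $-1/24$ and $1/24$. Yet every announced lottery over $[0,1]$ that depends on the report only through $w(x;0)$ induces the same distribution of $(X,W,Y)$ in both populations.*

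## 4 Conclusion

For optimizing agents with separable utility, responses to a few distortions of a rule's output can reveal the effect of all its coefficients. Under the assumptions of Theorem 2, this removes a factor of $k$ from regret that no coefficient experiment can avoid in the worst case. The gain has a price in robustness. Munro's estimator remains valid for any smooth behavioral response, whereas ours relies on agents understanding the announcement and optimizing against it. Our results are theoretical. Running both experiments at one rule would give a direct empirical test of the restriction they use.

## A Proofs

### A.1 Proof of Theorem 1

The density of $\Delta_{rj}$ vanishes at $\pm1$, and $\Xi_{rj}$ is minus its logarithmic derivative. So for Lipschitz $g$,
$$\mathbb E[g(A)\Xi_{rj}]=h\,\mathbb E[\partial g/\partial A_{rj}].\tag{4}$$
Also $\mathbb E\,\Xi_{rj}^2=\int_{-1}^1 15v^2dv=10$.

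Fix $\beta$. By Fubini's theorem, for almost every $\theta$ the best response at $\beta$ is unique for almost every $A$. Fix such a $\theta$. In Steps 1 and 2, expectations are over $A$ only. Put
$$\Pi_\theta(\beta')=\mathbb E[\rho^\top f(X(\beta',A,\theta);\beta')],\qquad z=A^\top u,\qquad \zeta=h^{-1}A^\top\Xi\rho-(\ell-1)\rho .$$
We claim that
$$\nabla\Pi_\theta(\beta)=\mathbb E[J(X;\beta)^\top\zeta].\tag{5}$$
If $u=0$, then $X$ is the unique minimizer of $c$ and does not depend on the announcement. By (4), $\mathbb E[h^{-1}A^\top\Xi]=\ell\,\mathrm{Id}$, so $\mathbb E\zeta=\rho$ and (5) holds. Now let $u\ne0$, and choose a row $r$ with $|u_r|\ge|u|/\sqrt\ell$.

*Step 1: the envelope theorem, twice.* Let $V(\beta',A)$ be the maximum in (1). It is convex and Lipschitz in $A$. For any best response $X$, the matrix $uf(X;\beta')^\top$ is a subgradient, and hence is the gradient for almost every $A$. By (4), for every $\beta'\in B^+$,
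$$u_r\Pi_\theta(\beta')=h^{-1}\mathbb E[V(\beta',A)(\Xi\rho)_r].\tag{6}$$

The function $V(\cdot,A)$ is Lipschitz with constant $\bar a|u|\bar f(\theta)$. Suppose the best response $X$ at $(\beta,A)$ is unique, and let $X'$ be any best response at $(\beta',A)$. Then
$$z^\top[f(X;\beta')-f(X;\beta)]\le V(\beta',A)-V(\beta,A)\le z^\top[f(X';\beta')-f(X';\beta)].$$
Compactness and lower semicontinuity give $X'\to X$ as $\beta'\to\beta$. Thus $V(\cdot,A)$ is differentiable at $\beta$ with gradient $J(X;\beta)^\top z$. Dominated convergence in (6) gives
$$u_r\nabla\Pi_\theta(\beta)=h^{-1}\mathbb E[J(X;\beta)^\top z\,(\Xi\rho)_r].\tag{7}$$

*Step 2: removing $u$.* We show that for every bounded Borel function $\phi$ and every coordinate $l$,
$$h^{-1}\mathbb E[\phi(z)z_l(\Xi\rho)_r]=u_r\,\mathbb E[\phi(z)\zeta_l].\tag{8}$$
First let $\phi$ be smooth. Since $\partial z_l/\partial A_{r'j}=u_{r'}\mathbf 1\{j=l\}$, (4) shows that the left side equals $u_r\mathbb E[z_l\,\rho^\top\nabla\phi+\rho_l\phi]$. On the right,
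$$\mathbb E[\phi\zeta_l]=\sum_{r',j}\rho_j\,\mathbb E\Big[\frac{\partial(\phi A_{r'l})}{\partial A_{r'j}}\Big]-(\ell-1)\rho_l\mathbb E\phi=\mathbb E[z_l\,\rho^\top\nabla\phi]+\ell\rho_l\mathbb E\phi-(\ell-1)\rho_l\mathbb E\phi .$$
So (8) holds for smooth $\phi$. Each side integrates $\phi$ against a finite signed measure with compact support. The two measures therefore coincide, which proves (8) in general.

The agent's problem depends on $A$ only through $z$. Hence each entry $J_{lj}(X;\beta)$ is almost surely equal to a bounded Borel function of $z$. Apply (8) to these entries, sum over $l$, and compare with (7). Dividing by $u_r$ gives (5).

*Step 3: averaging over types.* By (6), $\Pi_\theta$ is Lipschitz with constant $h^{-1}\sqrt\ell\,\bar a\,\mathbb E\|\Xi\|\,\bar f(\theta)|\rho(\theta)|$ when $u\ne0$. When $u=0$ the constant is $\bar f(\theta)|\rho(\theta)|$. Both are integrable by Assumption 1. Dominated convergence and $\mathbb E[\hat\rho\mid\theta,\beta,A]=\rho$ now give $\nabla\Pi_h(\beta)=\mathbb E\,\Gamma$.

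Finally, $|\Gamma|\le\bar f(\theta)|\hat\rho|(\bar a\|\Xi\|/h+\ell)$. Condition on $A$, and use $\mathbb E\|\Xi\|^2\le10\ell m$ and $h\le1$, to obtain the moment bound. ∎

### A.2 Proof of Theorem 2

We use the step-size argument of Lacoste-Julien et al. (2012), with a bias term. Assumption 2 and the symmetry of $\Delta$ give
$$|\nabla\Pi_h-\nabla\Pi|\le Lh,\qquad \mathbb E\,P(\beta,A^\circ+h\Delta)\ge\Pi(\beta)-Lh^2 .$$
By Theorem 1, conditionally on the past, $\hat\Gamma^t$ has mean $\nabla\Pi_{h_t}(\beta^t)$ and second moment at most $S_t=(M+L)^2+K^2/(nh_t^2)$.

Write $d_t=\mathbb E|\beta^t-\beta^*|^2$, $r_t=\mathbb E[\Pi(\beta^*)-\Pi(\beta^t)]\ge0$ and $\eta_t=4/(\sigma(t+1))$. Projection is nonexpansive, so
$$\mathbb E[\nabla\Pi_{h_t}(\beta^t)^\top(\beta^*-\beta^t)]\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_tS_t}2 .$$
Combine this with strong concavity and the inequality $Lh_tx\le L^2h_t^2/\sigma+\sigma x^2/4$. The result is
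$$r_t\le\frac\sigma8\big[(t-1)d_t-(t+1)d_{t+1}\big]+\xi_t,\qquad \xi_t=\frac{L^2h_t^2}\sigma+\frac{\eta_tS_t}2\le C\Big(\frac1{\sqrt{nt}}+\frac1t\Big).\tag{9}$$
The bracketed terms have a nonpositive sum. Therefore
$$\mathrm{Reg}_N\le n\sum_t(\xi_t+Lh_t^2)\le C\big(\sqrt{nT}+n(1+\log T)\big).$$
Multiplying (9) by $t$ before summing gives
$$\frac\sigma8T(T+1)d_{T+1}\le\sum_tt\,\xi_t\le C\big(T^{3/2}n^{-1/2}+T\big),$$
which is the second claim. ∎

### A.3 Proof of Theorem 3 and Corollary 1

Let
$$p=k-2,\qquad \varepsilon=(128N)^{-1/4},\qquad \tau=2p\varepsilon .$$
The populations are indexed by $e\in\{-\varepsilon,\varepsilon\}^p$. Note that $\tau^2/p=4|e|^2$ and $\tau^2\le1/(\sqrt{C_0}\log N)$. By enlarging $C_0$ we can make $\tau$ and $|e|$ smaller, and $N$ larger, than any absolute constant.

Write $\beta=(\beta_0,\beta_1,b)$ with $b\in\mathbb R^p$, and let $s=(\beta_1,b)$ be the slope vector. The reference rule is $\beta^\circ=(0,1,0)$, with slopes $s^\circ=(1,0)$. Put $\delta=s-s^\circ=(\delta_1,b)$.

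*Step 1: the populations.* With probability $1/2$, an agent has $Y=3$ and the fixed report $(2,0)\in\mathbb R\times\mathbb R^p$.

Otherwise $Y=-1$. In that case draw two independent centered Gaussian vectors $(Z_1,g)$ and $(g_1,Z_\perp)$ in $\mathbb R\times\mathbb R^p$, with
$$\operatorname{Var}Z_1=1,\qquad\operatorname{Var}g=\tfrac{\tau^2}p\mathrm{Id},\qquad\operatorname{Cov}(g,Z_1)=e,$$
$$\operatorname{Var}g_1=\tau^2,\qquad\operatorname{Var}Z_\perp=\tfrac1p\mathrm{Id},\qquad\operatorname{Cov}(Z_\perp,g_1)=-e.$$
These covariance matrices are positive definite because $|e|^2<\tau^2/p$. Put
$$Z=(Z_1,Z_\perp),\qquad G=\begin{pmatrix}g_1&g^\top\\ g&0\end{pmatrix},\qquad S=\mathrm{Id}+G\,\mathbf 1\{\|G\|\le\tfrac12\},\qquad z=Z-Ss^\circ .$$
The agent has $u=1$ and cost $\frac12(x-z)^\top S^{-1}(x-z)$. This proves part 1. Under a linear rule the agent reports $X=z+Ss=Z+S\delta$.

We compare this *true model* with a *Gaussian model* in which the indicator is dropped, so that $X=Z+\delta+G\delta$. By Jensen's inequality, $\mathbb E\exp(|g|^2/4\tau^2)\le\sqrt2$, and the same holds for $g_1$. Since $\|G\|\le|g_1|+|g|$,
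$$\eta:=\mathbb P(\|G\|>\tfrac12)\le2\sqrt2\,e^{-1/(64\tau^2)}\le N^{-4}$$
for large $C_0$. Put $\kappa=\sqrt{3\eta}$.

*Step 2: what a linear rule reveals.* In the Gaussian model, a manipulating agent reports
$$X_1=\delta_1+Z_1+g_1\delta_1+g^\top b,\qquad X_\perp=b+Z_\perp+g\delta_1 .$$
With $D=1+\tau^2\delta_1^2$,
$$\operatorname{Var}X_\perp=\frac Dp\mathrm{Id},\qquad \operatorname{Cov}(X_\perp,X_1)=\frac{\tau^2\delta_1}pb,\qquad \operatorname{Var}X_1=D+\frac{\tau^2|b|^2}p+2e^\top b .$$
In the middle expression, the terms $\delta_1e$ and $-\delta_1e$ have cancelled. So $e$ affects the law of the data only through the conditional variance
$$v_e=\operatorname{Var}(X_1\mid X_\perp)=D+\frac{4|e|^2|b|^2}D+2e^\top b .$$
The first two terms sum to at least $\max(1,4|e||b|)$, so $v_e\ge1/2$.

Normal laws with a common mean and variances $v,v'$ have Kullback–Leibler divergence at most $(v-v')^2/(2vv')$. Let $e^{(j)}$ be $e$ with its $j$th sign reversed. For any $\beta\in\mathbb R^k$, the laws of one observation under $e$ and $e^{(j)}$ therefore satisfy
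$$\mathrm{KL}\le32\,\varepsilon^2b_j^2 .\tag{10}$$

*Step 3: the objective.* Let $\Lambda(\beta)$ be twice the mean squared error in the Gaussian model, and $\tilde\Lambda(\beta)$ the same quantity in the true model. Thus $\Pi=\text{const}-\tilde\Lambda/2$.

The first group has squared error $(1-\beta_0-2\delta_1)^2$. In the Gaussian model, the second group's error $W-Y$ has mean $1+\beta_0+\delta_1+|\delta|^2$ and variance $\beta_1^2+Q+2\beta_1^2e^\top b$, where
$$Q=|b|^2/p+\tau^2\beta_1^2\delta_1^2+\tau^2(\beta_1+\delta_1)^2|b|^2/p\ge0 .$$
Adding the two groups gives
$$\Lambda=3+2|\delta|^2+\delta_1^2+(\beta_0+2\delta_1)^2+(\beta_0+\delta_1+|\delta|^2)^2+Q+2\beta_1^2e^\top b.\tag{11}$$
The two squares involving $\beta_0$ sum to at least $\frac12(|\delta|^2-\delta_1)^2\ge\frac14|\delta|^4-\frac12\delta_1^2$. Also $|2(\beta_1^2-1)e^\top b|\le|e|(3|\delta|^2+|\delta|^4)$. For $|e|\le1/6$ it follows that, on all of $\mathbb R^k$,
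$$\Lambda(\beta)\ge3+\tfrac32|b|^2+2e^\top b .$$

Any Gaussian variable $U$ satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$. By Cauchy–Schwarz, an event of probability $\eta$ contributes at most $\kappa\,\mathbb EU^2$ to $\mathbb EU^2$. Hence $\tilde\Lambda\ge(1-\kappa)\Lambda$, and for $\kappa\le1/5$,
$$\tilde\Lambda(\beta)\ge3+|b|^2+2e^\top b-4\kappa .$$

At $\beta^e=(0,1,-e/4)$, equation (11) gives $\Lambda(\beta^e)\le3-|e|^2/5$. At this rule, the error with $G$ replaced by $0$ is Gaussian with second moment at most $3$. So $\tilde\Lambda(\beta^e)\le\Lambda(\beta^e)+3\kappa$. Therefore, for all $\beta\in\mathbb R^k$,
$$2[\Pi(\beta^e)-\Pi(\beta)]\ge|b+e|^2-\tfrac45|e|^2-7\kappa.\tag{12}$$

*Step 4: the assumptions.* Let $B^+$ be the open unit ball about $\beta^\circ$, and let $h_0=1/12$. Then $\gamma=s^\top Ss\le6$ and $|a_2|\gamma\le1/2$. A manipulating agent's problem under $A=(a_1,a_2)$ is therefore strictly concave, with solution
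$$X=z+(a_1+a_2w)Ss,\qquad w=\frac{\beta_0+s^\top z+a_1\gamma}{1-a_2\gamma}.$$
Both $|X|$ and the operator norms of the derivatives of $w$ in $(\beta,A)$, of orders zero to three, are at most $C(1+|Z|)$ with $C$ absolute. Moreover $\mathbb E|Z|^4\le12$ and $|Y|\le3$. So Assumption 1 holds with $\bar f=C(1+|Z|)^2$, and with a constant $\bar f$ in the first group. The derivatives of $F$ and $P$ up to order three are bounded by absolute constants.

It remains to check strong concavity. In (11),
$$2|\delta|^2+(\beta_0+2\delta_1)^2\ge\tfrac14|\beta-\beta^\circ|^2 .$$
The last term of (11) has Hessian $O(|e|)$ at $\beta^\circ$. The other nonconstant terms are nonnegative and vanish at $\beta^\circ$, so their Hessians there are positive semidefinite. By Cauchy–Schwarz, the Hessians of $\Lambda$ and $\tilde\Lambda$ at $\beta^\circ$ differ by $O(\sqrt\eta)$. Hence $\nabla^2\tilde\Lambda(\beta^\circ)\succeq\frac13\mathrm{Id}$ for large $C_0$.

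The bound on third derivatives now gives a closed ball $B$ about $\beta^\circ$, of absolute radius, on which $\nabla^2\tilde\Lambda\succeq\frac14\mathrm{Id}$. We may take $\sigma=1/8$. Enlarge $C_0$ so that $\beta^e\in B$. With Theorem 2, this proves part 2.

*Step 5: an information bound in the Gaussian model.* Draw $e$ uniformly. Consider any coefficient experiment whose announced vectors $b_1,\dots,b_N$ are bounded. We claim that
$$\mathbb E\sum_{i=1}^N|b_i+e|^2\ge N|e|^2.\tag{13}$$

Let $\mathcal H$ be the full history, including the planner's random seed, and let $\mathbb P_e$ be its law given $e$. Put $E_j=\mathbb E\sum_ib_{ij}^2$. Independence of the coordinates of $e$, convexity of the divergence, the chain rule and (10) bound the mutual information by
$$I(e_j;\mathcal H)\le I(e_j;\mathcal H\mid e_{-j})\le\tfrac12\mathbb E\,\mathrm{KL}(\mathbb P_e\,\|\,\mathbb P_{e^{(j)}})\le16\varepsilon^2E_j .$$
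Let $\mu_{ij}$ be the posterior mean of $e_j$ when $b_i$ is announced. Pinsker's inequality gives
$$\mathbb E\mu_{ij}^2\le2\varepsilon^2I(e_j;\mathcal H)\le32\varepsilon^4E_j .$$
Since $x^2+2x\mu\ge x^2/2-2\mu^2$,
$$\sum_i\mathbb E[b_{ij}^2+2b_{ij}e_j]=\sum_i\mathbb E[b_{ij}^2+2b_{ij}\mu_{ij}]\ge E_j\big(\tfrac12-64N\varepsilon^4\big)=0 .$$
Summing over $j$ proves (13).

*Step 6: return to the true model.* Take any coefficient experiment. The number $|e|=\varepsilon\sqrt p$ is known. Modify the experiment so that, from the first time it would announce $|b_i|>2\sqrt N|e|$, it announces $\beta^\circ$ forever.

The replaced announcement alone would have contributed at least $N|e|^2$ to $\sum_i|b_i+e|^2$. So the modification does not increase this sum on any path. After the modification, the sum is at most $9N^2|e|^2$.

The histories in the two models can be coupled to agree with probability at least $1-N\eta$. By (13), the original experiment in the true model satisfies
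$$\mathbb E\sum_i|b_i+e|^2\ge(N-9N^3\eta)|e|^2\ge(N-9/N)|e|^2 .$$
Since $\Pi(\beta^*)\ge\Pi(\beta^e)$, (12) shows that regret averaged over $e$ is at least
$$\frac12\Big[\Big(\frac N5-\frac9N\Big)\frac p{\sqrt{128N}}-\frac{7\sqrt3}N\Big].$$
As $p\ge k/3$ and $N$ is large, this exceeds $k\sqrt N/400$. Some $e$ attains at least the average, which proves part 3.

Corollary 1 follows by taking $k=\lfloor(N/(C_0\log^2N))^{1/4}\rfloor$. ∎

### A.4 Proof of Theorem 4

Fix $\theta$ and one coordinate of $\beta$, and let $\psi$ denote the corresponding coordinate of $\nabla_\beta w$. All gradients below are in $x$. Let $H$ be minus the Hessian of the agent's utility at the baseline best response. Put
$$v=u'H^{-1}\nabla w,\qquad \gamma=v^\top\nabla w,\qquad r=u''/u' .$$
Differentiating the first-order condition $u'\nabla w=\nabla c$ in $\beta$ gives $\partial X/\partial\beta=H^{-1}(u''\psi\nabla w+u'\nabla\psi)$. Since $H$ is symmetric,
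$$\frac{\partial\Pi}{\partial\beta}=\mathbb E\big[R'\,(\psi+r\gamma\psi+v^\top\nabla\psi)\big].\tag{14}$$

Under the experiment, the first-order condition is $(1-q)u'(\varphi(s))\varphi'(s)\nabla w=\nabla c$, where $\varphi(s)=s+t_0+t_1s+t_2s^2/2$. Each parameter therefore moves $X$ at rate $\alpha v$ for a scalar $\alpha$. The corresponding derivative is
$$D[\mu]=\mathbb E\big[\alpha\,(\mu'\gamma\psi+\mu\,v^\top\nabla\psi)\big].$$
The table lists $\alpha$ and the signed function $\mu$ that appears in (3).

| Parameter | $\alpha$ | $\mu$ | $\mu'$ |
|---|---|---|---|
| $q$ | $-1$ | $-2R'$ | $-2R''$ |
| $t_0$ | $r$ | $sR'+s^2R''/2$ | $R'+2sR''+s^2R'''/2$ |
| $t_1$ | $1+rs$ | $-R'-sR''$ | $-2R''-sR'''$ |
| $t_2$ | $s+rs^2/2$ | $R''$ | $R'''$ |

Summing over the rows gives $\sum\alpha\mu=R'$ and $\sum\alpha\mu'=rR'$. Comparison with (14) proves (3).

For identification, take $q>0$. Among agents who receive the uniform draw, $W$ is independent of $(X,\theta)$. Their data identify $\mathbb E[R(s,\theta)\mid X]$ for almost every $s$ in the interval, and by continuity for every $s$. The bounds in Assumption 3 allow differentiation in $s$, which identifies $\mathbb E[R'(s,\theta)\mid X]$ and $\mathbb E[R''(s,\theta)\mid X]$.

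Evaluating at $s=w(X;\beta)$ identifies each expectation $\mathbb E[\mu\psi]$ used in (3), as a function of $(t,q)$ for $q>0$. These functions are $C^1$ up to $q=0$. Their values and derivatives at zero are therefore identified. ∎

### A.5 Proof of Theorem 5

The reports are $1,2,3,4$. For $|\beta|\le1/2$, the rule assigns them
$$(w_1,w_2,w_3,w_4)=\big(\tfrac12+\beta,\ \tfrac12-\beta,\ \tfrac14,\ \tfrac34\big).$$
The planner's payoff is $Y=-W$.

Each agent can choose between two reports $i\in\{1,2\}$ and $j\in\{3,4\}$, and the four pairs are equally likely. Utility is $\lambda W-C$ at report $i$ and $W$ at report $j$, where $C$ is independent and uniform on $[-3,3]$. In the first population, $\lambda=2$ for the pairs $(1,3)$ and $(2,4)$, and $\lambda=1$ for the other two pairs. In the second population these values are interchanged.

Utility is linear in $W$, so choices under any lottery depend only on the mean treatments, which we also denote by $w_1,\dots,w_4\in[0,1]$. An agent chooses $i$ with probability $\frac12+(\lambda w_i-w_j)/6$. In the first population,
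$$\mathbb P(X=i)=\frac14+\frac{3w_i-w_3-w_4}{24}\quad(i=1,2),$$
$$\mathbb P(X=3)=\frac14+\frac{2w_3-2w_1-w_2}{24},\qquad \mathbb P(X=4)=\frac14+\frac{2w_4-w_1-2w_2}{24}.$$
In the second population, $w_1$ and $w_2$ are interchanged in the last two formulas.

A lottery that depends only on $w(x;0)$ has $w_1=w_2$. It therefore gives the same law of $X$, and hence of $(X,W,Y)$, in both populations. Substituting the rule itself gives
$$\Pi(\beta)=\text{const}-\frac{\beta^2}4\mp\frac\beta{48},$$
with the upper sign in the first population. The maximizers are $\mp1/24$. ∎
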